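# Structured Noise Beyond Quadratics: The Rate Survives, the Dimension Factor Does Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** On quadratic functions in dimension $d$, gradient noise with covariance at most $\sigma^2$ times the Hessian allows the rate $\sigma^2d/N$ after $N$ queries, without strong convexity. We show that the $1/N$ rate extends to every smooth convex function, with no assumption on how the Hessian varies. A randomized momentum method with $O(d)$ cost per iteration has, up to logarithms, a variance term $\sigma^2d^{3/2}/N$, a cross term in $1/N$ and a bias term in $1/N^2$. We also show that the quadratic bound itself does not extend: every algorithm has worst-case error at least $\sigma^2d^{14/13}/N$, up to logarithms, even with Gaussian noise.

## 1 Introduction

With $N$ noisy gradients, a smooth convex function can be minimized at rate $O(1/\sqrt N)$, and this is optimal when only the size of the noise is known (Lan, 2012). In statistical problems the noise also has a shape: it tends to be small in the directions where the objective is flat.

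For quadratic functions, this changes the rate. Suppose that the noise covariance is at most $\sigma^2$ times the Hessian. Averaging then gives $O(1/N)$ however small the eigenvalues are (Bach and Moulines, 2013). Flammarion and Bach (2015, Corollary 3) combined averaging with acceleration and obtained

$$\mathbb E f(\theta_N)-f(\theta_*)=O\Big(\frac{\sigma^2d}{N}+\frac{\sigma\sqrt{dL}\,R}{N}+\frac{LR^2}{N^2}\Big),\tag{1}$$

where $L$ is the smoothness constant and $R$ is the initial distance to the optimum. They left the extension to general smooth functions open.

The existing fast rates beyond quadratics assume strong convexity, exp-concavity or control of the third derivative. Each of these ties the noise at a point to the growth of $f$ between that point and the optimum. A general convex function offers no such link, since its Hessian may be large at the query and zero just beside it.

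We determine what remains of (1) in this generality. Our contributions are the following:

- In Section 2, we introduce a second-order recursion whose friction acts along the sampled gradient. It matches the unknown noise covariance without estimating it.
- In Section 3, we bound the time this recursion needs to reach equilibrium. The effect of the noise is controlled by an integration by parts that needs no regularity of the Hessian.
- In Section 4.1, we deduce that (1) holds for all smooth convex functions, up to powers of $d$ and $\log N$, with variance term $\sigma^2d^{3/2}/N$.
- In Section 4.2, we prove that an extra power of $d$ in the variance term is unavoidable. The exact exponent, which lies between $14/13$ and $3/2$, remains open.

## 2 A Second-Order Algorithm for Convex Functions

We make three assumptions.

- **(A1)** The function $f:\mathbb R^d\to\mathbb R$ is convex, its gradient $f'$ is $L$-Lipschitz, and it has a minimizer $\theta_*$ with $\|\theta_0-\theta_*\|\le R$. The Hessian $f''$ then exists almost everywhere.
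- **(A2)** A query at $\theta$ returns $f'(\theta)+\xi$. Given the past, the law of $\xi$ depends only on $\theta$. It has mean zero, and $\mathbb E[\xi\otimes\xi]\preccurlyeq\sigma^2f''(\theta)$ wherever $f''(\theta)$ exists.
- **(A3)** At every $\theta$, $\mathbb E\exp(\|\xi\|/B)\le2$.

Gaussian noise satisfying (A2) satisfies (A3) with $B=O(\sigma\sqrt{dL})$. The letters $c$ and $C$ denote positive absolute constants. We write $\ell=\lceil C_0\log N\rceil$, where $N\ge2$ and the absolute constant $C_0$ is chosen last and large enough.

### 2.1 The recursion

Let $m=d/R^2$. For an inverse temperature $b>0$, define

$$V(\theta)=bf(\theta)+\frac m2\|\theta-\theta_0\|^2 .$$

The state is a position $\theta$ and a velocity $v$. Given a step-size $s$ with $\nu:=s\sqrt m\le1$, one iteration has three steps.

1. **Refreshment.** With probability $\nu$, redraw $v$ from $\mathcal N(0,I)$.
2. **Gradient step.** Query a noisy gradient $g$ at $\theta$, let $a=s\,(bg+m(\theta-\theta_0))$, and set $v\leftarrow v-a$. Accept this new $v$ with probability $(1-\langle a,v\rangle)_+\,e^{\langle a,v\rangle}$. On rejection, replace its coordinate along $a/\|a\|$ by an independent draw from the density
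$$p_\eta(z)\propto(1-\eta z)_+\,e^{-z^2/2},\qquad \eta=\|a\| .$$
3. **Move.** Set $\theta\leftarrow\theta+sEv$, where $E$ is an independent exponential variable of mean one.

An iteration uses one gradient, $O(d)$ arithmetic operations and scalar random draws, and $O(d)$ memory.

Without rejections, this is a heavy-ball method with random restarts. A rejection has probability close to $\langle a,v\rangle^2/2$ and erases the velocity along the sampled gradient. It therefore acts as a friction that is strongest where the noise is strongest. In the recursion of Flammarion and Bach (2015), this role is played by the second step-size, which creates a friction proportional to the Hessian.

### 2.2 Examples

**Quadratic functions.** If $f''=H$ is constant, the covariance condition in (A2) is the structured noise condition behind (1).

**Exponential families.** Let $f$ be a log-partition function minus a linear term. If the gradient is estimated with one sample from the model at $\theta$, its covariance is exactly $f''(\theta)$.

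**Irregular Hessians.** Let $d=1$, $f'(0)=0$, and $f''=L$ on $[-w,w]\cup[1,1+w]$ and zero elsewhere. On the second interval the noise may have variance $\sigma^2L$, while $f'(\theta)(\theta-\theta_*)=O(Lw)$. Letting $w\to0$ shows that (A2) implies no uniform Bernstein condition, that is, no bound of the form $\mathbb E\langle g,\theta-\theta_*\rangle^2\le \text{const}\cdot\langle f'(\theta),\theta-\theta_*\rangle$.

## 3 Convergence at a Fixed Temperature

Let $\pi\propto e^{-V}$ and $\mu=\pi\otimes\mathcal N(0,I)$. For $(\theta,v)\sim\mu$ and $a$ sampled at $\theta$, define

$$\delta^2=\mathbb E\big[\langle a,v\rangle^2\,1_{\langle a,v\rangle>1}\big].$$

Our step-sizes will make $\delta$ a large negative power of $N$. The results of this section are proved in Appendix A.

**Lemma 1 (Near invariance).** *There is a Markov kernel $\tilde P$ that preserves $\mu$ and can be coupled with one iteration so that, started from $\mu$, the two differ with probability at most $\delta^2$.*

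The next lemma is the only place where the covariance bound is used. Let $\mathcal Au=\Delta u-\langle V',u'\rangle$.

**Lemma 2 (Effect of the noise).** *The functions $\mathcal Au$ with $u\in C_c^\infty(\mathbb R^d)$ are dense among the mean-zero functions of $L^2(\pi)$. If $\int(\mathcal Au)^2d\pi=1$, then for $\theta\sim\pi$,*

$$\mathbb E\|u''\|_F^2\le1,\qquad \mathbb E\|u'\|^2\le\frac1m,\qquad \mathbb E\langle a,u'\rangle^2\le s^2(b\sigma^2+4d).$$

For a large absolute constant $C_1$, let

$$\tau=C_1\big(1/\nu+b\sigma^2+d\big).\tag{2}$$

A *stage* runs the recursion for a random number of iterations. This number is the sum of $\ell$ independent geometric variables on $\{0,1,\dots\}$ with mean $\tau$, capped at $8\ell\tau$.

**Proposition 1 (Convergence of a stage).** *If the initial law has a density with respect to $\mu$ whose $L^2(\mu)$ norm is at most $2$, then the law after one stage is within $3\cdot2^{-\ell}+6\ell\tau\delta$ of $\mu$ in total variation.*

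Thus the friction caused by the noise adds $O(b\sigma^2)$ iterations to the relaxation time, whatever the conditioning of $f$.

## 4 Convex Optimization with Structured Noise

### 4.1 Convergence result

Given a horizon $N$, let $\varepsilon$ be the right-hand side of (4) below. If $\varepsilon\ge LR^2$, we return $\theta_0$. Otherwise we set

$$b_j=\frac{e^{-\ell}}{LR^2}\Big(1+\frac1{4\sqrt d}\Big)^j,\qquad \frac1{s_j}=C_1\ell^{3/2}\Big(b_jB+\sqrt{(b_jL+m)d}\Big),\tag{3}$$

and let $J$ be the first index with $b_J\ge3d/\varepsilon$. We draw $\theta\sim\mathcal N(\theta_0,I/m)$ and $v\sim\mathcal N(0,I)$, and run one stage with each of $(b_1,s_1),\dots,(b_J,s_J)$. The output $\hat\theta$ is the last position if it lies within $\ell R$ of $\theta_0$, and $\theta_0$ otherwise.

**Theorem 1 (Fast rate for smooth convex functions).** *Assume (A1)–(A3) and $N\ge\ell^4d^{3/2}$. The algorithm makes at most $N$ queries, and*

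$$\mathbb Ef(\hat\theta)-f(\theta_*)\le \ell^3\,\frac{\sigma^2d^{3/2}}N+\ell^3\,\frac{dBR}N+\ell^6\,\frac{d^2LR^2}{N^2}.\tag{4}$$

The proof is in Appendix B. Some remarks are in order.

- For Gaussian noise, the three terms are those of (1), multiplied by $\sqrt d$, $d$ and $d^2$ respectively, and by logarithms.
- No strong convexity constant and no modulus of continuity of $f''$ appears, either in (4) or in the condition on $N$.
- When $LR^2=\sigma^2$ and the noise is Gaussian, (4) improves on the rate $\sigma\sqrt{dL}R/\sqrt N$ of Lan (2012) once $N$ exceeds $d^2$, up to logarithms.
- The schedule uses $\sigma$, $B$, $L$, $R$ and $N$. We also need a memoryless oracle with light tails, whereas uncorrelated noise with finite variance suffices for quadratics.

### 4.2 Lower bound

One might hope that a better algorithm recovers $\sigma^2d/N$. This is not possible (see the proof in Appendix C).

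**Theorem 2 (Convex functions are harder than quadratics).** *Let $N\ge d$ and $LR^2\ge\sigma^2d^2/N$. For every randomized algorithm making $N$ queries, there are a function satisfying (A1) and a Gaussian noise satisfying (A2) such that*

$$\mathbb Ef(\hat\theta)-f(\theta_*)\ge c\,\frac{\sigma^2d^{14/13}}{N\log^8N}.$$

The hard function has a long valley built from many hidden directions. Its curvature along each direction disappears only after the preceding directions have been found, and until then this curvature permits noise that masks the direction. An algorithm must therefore solve polynomially many $d$-dimensional estimation problems in sequence.

**Corollary 1.** *Let $LR^2=\sigma^2$ and $N\ge d^2$. The minimax risk $\mathcal R_N$ under (A1) and (A2) with Gaussian noise satisfies*

$$c\,\frac{\sigma^2d^{14/13}}{N\log^8N}\le\mathcal R_N\le C\,\frac{\sigma^2d^{3/2}\log^4N}{N}.$$

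This follows from the two theorems, together with $f(\theta_0)-f(\theta_*)\le LR^2/2$ when $N<\ell^4d^{3/2}$.

### 4.3 Related work

**Quadratic functions.** Dieuleveut, Flammarion and Bach (2017) removed the cross term in (1). Varre and Flammarion (2022) treated the multiplicative noise of least-squares regression. Both rely on the linearity of the gradient.

**Fast rates beyond quadratics.** Averaging is asymptotically optimal when the Hessian is regular and invertible at the optimum (Polyak and Juditsky, 1992). Finite-sample results use self-concordance (Bach and Moulines, 2013), strong convexity with a Lipschitz Hessian (Jiang and Pananjady, 2026; Suvorikova et al., 2026), or a generalized linear structure (Chen, Ding and Fang, 2026). Rates of order $d\log N/N$ also hold under exp-concavity (Hazan, Agarwal and Kale, 2007) and under a Bernstein condition (van Erven and Koolen, 2016). None of these assumptions follows from (A2). We know of no earlier $\tilde O(1/N)$ guarantee under (A1)–(A3), and of no earlier lower bound for this class that is superlinear in $d$.

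**Sampling with noisy gradients.** Matching friction to an estimated noise covariance appears in Chen, Fox and Guestrin (2014) and Shang et al. (2015). Velocity jumps that preserve a Gibbs law are studied by Bierkens, Fearnhead and Roberts (2019), who allow stochastic gradients, and by Monmarché, Rousset and Zitt (2023), whose jumps are the closest to our second step. Exponential step lengths were used by Zhang and Cutkosky (2024).

**Proof techniques.** Proposition 1 uses the hypocoercive test function of Dolbeault, Mouhot and Schmeiser (2015) in a resolvent estimate, in the spirit of Bernard et al. (2022). Lemma 2 is the classical $L^2$ argument for the inequality of Brascamp and Lieb (1976). The cooling schedule follows Kalai and Vempala (2006). The lower bound draws on the chain of Nemirovski (1994), the wall function of Bubeck et al. (2019), and the change of measure of Simchowitz, El Alaoui and Recht (2018). The new difficulty there is that the noise must stay below the Hessian without revealing the hidden directions through its own covariance.

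## 5 Conclusion

Light-tailed noise dominated by the Hessian gives a $1/N$ rate on every smooth convex function, at linear cost per iteration. The linear dependence on the dimension, however, fails for this class.

Our bounds leave a gap between the exponents $14/13$ and $3/2$. The extra $\sqrt d$ in the upper bound is the number of stages needed to halve the temperature, so a faster cooling schedule would improve it. It would also be useful to remove the cross term and the dimension factor in the bias term.

## A Proofs of Section 3

### A.1 Proof of Lemma 1

Start from $\mu$, which the refreshment preserves.

**The gradient step.** Condition on $(\theta,a)$. The coordinate $z$ of $v$ along $a/\eta$ is standard Gaussian, with density $\gamma$, and the other coordinates are left unchanged. The variable $z-\eta$ has density $\gamma(y)e^{-\eta y-\eta^2/2}$. Its accepted part therefore has density $e^{-\eta^2/2}(1-\eta y)_+\gamma(y)$, which is proportional to $p_\eta$. Hence the new coordinate has law exactly $p_\eta$.

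Let $Z=\mathbb E(1-\eta z)_+=1+\mathbb E(\eta z-1)_+\ge1$. By Gaussian integration by parts, $p_\eta$ has mean $\bar p=-\eta\,\mathbb P(\eta z<1)/Z$. It follows that

$$\mathbb P(\text{rejection})=1-Ze^{-\eta^2/2}\le\frac{\eta^2}2,\qquad 0\le\bar p+\eta\le\eta\,\mathbb E[\eta z\,1_{\eta z>1}].\tag{5}$$

The variance of $p_\eta$ is at most $1$, because $p_\eta/\gamma$ is log-concave (Brascamp and Lieb, 1976).

Since $Z\ge1$, the density of the state with respect to $\mu$ is now at most

$$k(\theta,v):=\mathbb E_a(1-\langle a,v\rangle)_+=1-s\langle V'(\theta),v\rangle+\kappa(\theta,v),$$

where $\kappa(\theta,v)=\mathbb E_a(\langle a,v\rangle-1)_+$. Both $\int\kappa\,d\mu$ and $\int\kappa^2d\mu$ are at most $\delta^2$.

**The move.** View it as a motion along $t\mapsto\theta+stv$ that stops at rate $1$. We also kill it at rate $\kappa$. The expected occupation measure $\mu^\circ$ of this motion has density with respect to $\mu$ at most

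$$\int_0^\infty k_t\,\exp\Big(V(\theta)-V(\theta-stv)-t-\int_0^t\kappa_r\,dr\Big)dt=\int_0^\infty k_t\,e^{-\int_0^tk_r\,dr}dt\le1,$$

where $k_t$ and $\kappa_t$ are evaluated at $(\theta-stv,v)$.

On the event $S$ of survival, the endpoint has sub-probability law $\mu^\circ\le\mu$. On $S^c$, the point of death has sub-probability law $\kappa\mu^\circ$, so $\mathbb P(S^c)\le\delta^2$. Define $\tilde P$ by restarting a killed motion at an independent draw from the normalized measure $\mu-\mu^\circ$. Then $\mu\tilde P=\mu$, and $\tilde P$ agrees with the algorithm on $S$. ∎

### A.2 Proof of Lemma 2

Suppose that $h\in L^2(\pi)$ is orthogonal to every $\mathcal Au$. Then $w=he^{-V}$ solves $\Delta w=-\operatorname{div}(wV')$ in the sense of distributions, so $w$ and $h$ belong to $H^1_{\rm loc}$. Testing the equation against $\zeta^2h$, for a smooth cutoff $\zeta$, gives $\int\|(\zeta h)'\|^2d\pi=\int h^2\|\zeta'\|^2d\pi$. Letting $\zeta\to1$ with $\|\zeta'\|_\infty\to0$ shows that $h$ is constant. This proves density.

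Since $V'$ is Lipschitz, two integrations by parts give

$$1=\int(\mathcal Au)^2d\pi=\int\Big(\|u''\|_F^2+b\langle u',f''u'\rangle+m\|u'\|^2\Big)d\pi .$$

This yields the first two bounds. It also shows that $\langle V',u'\rangle=\Delta u-\mathcal Au$ has $L^2(\pi)$ norm at most $\sqrt d+1$. By (A2),

$$\mathbb E\langle a,u'\rangle^2\le s^2\,\mathbb E\big[\langle V',u'\rangle^2+b^2\sigma^2\langle u',f''u'\rangle\big]\le s^2(4d+b\sigma^2).\qquad∎$$

### A.3 Proof of Proposition 1

Norms and inner products of functions are taken in $L^2(\mu)$. Let $Q$ be the average of $\tilde P^n$ over a geometric variable $n$ of mean $\tau$. We first prove that, for every mean-zero $\varphi_0$ with $|\varphi_0|\le1$,

$$\|Q\varphi_0\|\le\tfrac12\|\varphi_0\|+\tau\delta.\tag{6}$$

Let $\varphi=Q\varphi_0$. It has mean zero, $|\varphi|\le1$, and $\varphi-\tilde P\varphi=(\varphi_0-\varphi)/\tau$. Let $X=(\theta,v)\sim\mu$, and let $X^+$ be the next state under $\tilde P$. By stationarity,

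$$\mathcal D^2:=\mathbb E\big(\varphi(X^+)-\varphi(X)\big)^2=\frac2\tau\langle\varphi,\varphi_0-\varphi\rangle\le\frac{\|\varphi_0\|^2}{2\tau}.\tag{7}$$

We will repeatedly replace $\varphi(X^+)$ by $\varphi(X)$ in $\mathbb E[\varphi(X^+)Y]$, at a cost of at most $\mathcal D\,(\mathbb EY^2)^{1/2}$.

**Dependence on the velocity.** Let $\bar\varphi(\theta)$ be the average of $\varphi$ over $v$. Given $\theta$ and a refreshment, $X^+$ is independent of $v$. Therefore

$$\|\varphi-\bar\varphi\|\le\mathcal D/\sqrt\nu.\tag{8}$$

**Dependence on the position.** Take $u$ as in Lemma 2, and set

$$\psi=\langle v,u'(\theta)\rangle,\qquad \chi=\langle v,u''(\theta)v\rangle,\qquad \Gamma^2=b\sigma^2+4d .$$

Then $\|\psi\|\le s/\nu$, $\|\chi\|^2\le d+2\le\Gamma^2$, and $\|\chi-\Delta u\|^2\le2$. By stationarity,

$$\big|\mathbb E\,\varphi(X^+)\big(\psi(X^+)-\psi(X)\big)\big|=|\langle\varphi-\tilde P\varphi,\psi\rangle|\le\frac{2s\|\varphi_0\|}{\nu\tau}.\tag{9}$$

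We split the increment of $\psi$ into five successive parts and compute the contribution of each to the expectation in (9).

*(i) Refreshment.* The increment is $1_{\rm ref}\langle v^\circ-v,u'\rangle$, where $v^\circ$ is the new velocity. The term in $v$ contributes zero, by the independence used for (8). The term in $v^\circ$ is orthogonal to $\varphi(X)$. It therefore contributes at most $\mathcal D\sqrt\nu\,\|\psi\|\le s\mathcal D/\sqrt\nu$ in absolute value.

*(ii) Subtraction of $a$.* The increment is $-\langle a,u'\rangle$. It contributes $-s\int\bar\varphi\,\langle V',u'\rangle\,d\pi$, up to an error $s\Gamma\mathcal D$.

*(iii) Rejection.* Let $z$ and $z^+$ be the coordinates along $a/\eta$ before and after the gradient step. Let $\bar z$ be the mean of $z$ given $(\theta,a)$ and a rejection. The increment is

$$1_{\rm rej}\big[(z^+-\bar p)-(z-\bar z)+(\bar p-\bar z+\eta)\big]\,\langle a,u'\rangle/\eta .$$

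The first term is orthogonal to $\varphi(X)$, and by (5) its second moment is at most $s^2\Gamma^2$. It contributes at most $s\Gamma\mathcal D$.

The second term contributes zero, because $X^+$ is independent of $z$ given $(\theta,a)$ and a rejection.

For the third, note that given $(\theta,a)$,
$$\mathbb P(\text{rejection})\,(\bar p-\bar z+\eta)=\mathbb E[z^+-z+\eta]=\bar p+\eta .$$
By (5), the Cauchy–Schwarz inequality and $|\varphi|\le1$, it contributes at most $s\Gamma\delta$.

*(iv) Motion until it stops or is killed.* Condition on everything before the motion. Let $T$ be its duration, $G(t)=\mathbb P(T>t)$, and $F(t)=\int_0^t\chi$ along the path. The increment is $sF(T)$, and

$$\mathbb EF(T)=\int\chi G\,dt=\mathbb E[\chi(X^+)1_S].$$

The hazard rate of $T$ is at least one, so $\int F^2G\,dt\le\mathbb EF(T)^2=2\int F\chi G\,dt$. By the Cauchy–Schwarz inequality,

$$\mathbb EF(T)^2\le4\int\chi^2G\,dt=4\,\mathbb E[\chi(X^+)^21_S].$$

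Now replace $\varphi(X^+)$ by $\varphi(X)$, use the formula for $\mathbb EF(T)$, replace $\varphi(X)$ by $\varphi(X^+)$ again, and remove $1_S$. The contribution is $s\langle\varphi,\chi\rangle$, up to an error $s\Gamma(3\mathcal D+\delta)$. By (8), $\langle\varphi,\chi\rangle$ is within $\mathcal D\sqrt{2/\nu}$ of $\int\bar\varphi\,\Delta u\,d\pi$.

*(v) Restart.* This contributes at most $\mathbb E[|\psi(X^+)|1_{S^c}]+\int|\psi|\kappa\,d\mu\le2s\delta/\nu$.

The main terms in (ii) and (iv) add up to $s\int\bar\varphi\,\mathcal Au\,d\pi$. Divide by $s$, take the supremum over $u$ using Lemma 2, and add (8):

$$\|\varphi\|\le\frac{2\|\varphi_0\|}{\nu\tau}+C\,\mathcal D\,\big(\nu^{-1/2}+\Gamma\big)+C\delta\,\big(\nu^{-1}+\Gamma\big).$$

With (2) and (7), this proves (6) for $C_1$ large.

**Conclusion.** Iterating (6) gives $\|Q^\ell\varphi_0\|\le2^{-\ell}+2\tau\delta$. Apply this to centered indicator functions. The uncapped chain $\tilde P$ then ends within $2(2^{-\ell}+2\tau\delta)$ of $\mu$ in total variation.

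Started from $\mu$, this chain has a killing with probability at most $\ell\tau\delta^2$. Started from the given law, the probability is at most $2\delta\sqrt{\ell\tau}$, by the Cauchy–Schwarz inequality.

Finally, each geometric variable is stochastically dominated by an exponential variable of mean $2\tau$. The cap is therefore exceeded with probability at most $(2e^{-2})^\ell\le2^{-\ell}$. Adding the three errors proves the proposition. ∎

## B Proof of Theorem 1

We may assume that $\varepsilon<LR^2$.

**Estimates at equilibrium.** Let $\theta_b$ minimize $V$. Comparing $V(\theta_b)$ with $V(\theta_*)$ gives $\|\theta_b-\theta_0\|\le R$. Integration by parts gives $\mathbb E_\pi\langle V',\theta-\theta_b\rangle=d$. By convexity and strong convexity,

$$\mathbb E_\pi V-\min V\le d,\qquad \mathbb E_\pi\|\theta-\theta_b\|^2\le R^2,\qquad \mathbb E_\pi f-f(\theta_*)\le\frac{3d}{2b}.\tag{10}$$

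Convexity and a dilation by $2$ around $\theta_b$ also give

$$\mathbb E_\pi\,e^{(V-\min V)/2}\le2^d.\tag{11}$$

**The value of $\delta$.** We have $\|V'\|^2\le2(bL+m)(V-\min V)$. By (11), the $L^\ell$ norm of $\|V'\|$ is at most $C\sqrt{\ell(bL+m)d}$. By (A3), that of $\|\xi\|$ is at most $2\ell B$. Since $v$ is Gaussian and independent of $a$, the choice (3) with $C_1$ large gives

$$\delta^2\le\mathbb E|\langle a,v\rangle|^\ell\le e^{-\ell}.$$

**Consecutive temperatures.** We use two known inequalities. For convex $V$, $\operatorname{Var}_\pi(V)\le d$ (see Fradelizi, Madiman and Wang, 2016). For $m$-strongly convex $V$, $\operatorname{Var}_\pi(h)\le\mathbb E_\pi\|h'\|^2/m$ (Brascamp and Lieb, 1976).

The second inequality and (10) give $\operatorname{Var}_\pi(\frac m2\|\theta-\theta_0\|^2)\le4d$. Hence $\operatorname{Var}_\pi(bf)\le9d$. The normalizing constant $Z(b)=\int e^{-V}$ thus satisfies $(\log Z)''(b)\le9d/b^2$. With $\alpha=1/(4\sqrt d)$ and $b=b_{j-1}$,

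$$\int\Big(\frac{d\pi_{j-1}}{d\pi_j}\Big)^2d\pi_j=\frac{Z((1-\alpha)b)\,Z((1+\alpha)b)}{Z(b)^2}\le\exp\Big(\frac{9d\alpha^2}{(1-\alpha)^2}\Big)\le e .$$

Proposition 1 therefore applies to stage $j$ started from $\mu_{j-1}$.

**Number of queries.** We have $b_J\le4d/\varepsilon$ and $J\le C\ell\sqrt d$. Summing geometric series gives $\sum_jb_j\le Cd^{3/2}/\varepsilon$ and $\sum_j\sqrt{b_j}\le Cd/\sqrt\varepsilon$. Moreover,

$$1/\nu_j\le C_1\ell^{3/2}\big(b_jBR/\sqrt d+\sqrt{b_jL}\,R+\sqrt d\big).$$

By the definition of $\varepsilon$ and the condition on $N$,

$$\sum_j8\ell\tau_j\le C\Big[\ell\,\frac{\sigma^2d^{3/2}}\varepsilon+\ell^{5/2}\frac{dBR}\varepsilon+\ell^{5/2}d\sqrt{\frac{LR^2}\varepsilon}+\ell^{7/2}d^{3/2}\Big]\le\frac{CN}{\sqrt\ell}\le N .$$

**Accuracy.** The law $\pi_0$ is the initial Gaussian reweighted by $e^{-b_0(f-f(\theta_*))}\le1$. Their total variation distance is at most $b_0$ times the Gaussian mean of $f-f(\theta_*)$, hence at most $b_0LR^2=e^{-\ell}$.

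Adding the errors of all stages, the law of the last position is within $5Ne^{-\ell/2}$ of $\pi_J$. By (11), $\pi_J(\|\theta-\theta_0\|>\ell R)\le2^de^{-d(\ell-1)^2/4}\le e^{-\ell}$. The excess cost of the output never exceeds $L(\ell+1)^2R^2/2$. Thus (10) gives

$$\mathbb Ef(\hat\theta)-f(\theta_*)\le\frac\varepsilon2+3Ne^{-\ell/2}(\ell+1)^2LR^2\le\varepsilon.\qquad∎$$

## C Proof of Theorem 2

Apart from $d,N,\ell,\sigma,L,R$, the notation is local to this appendix. The constants $C$ do not depend on $C_0$, so $\ell$ may be assumed larger than any of them.

If $d\le\ell^{100}$, take $f=\frac L2\|\theta-\theta_*\|^2$ with noise $\mathcal N(0,\sigma^2LI)$. This is the estimation of a Gaussian mean in a ball, whose minimax risk is classically at least $c\min\{LR^2,\sigma^2d/N\}$. Since $d^{1/13}\le\ell^8$, the theorem follows.

Now let $d>\ell^{100}$. Let $K$ be the largest multiple of $2\ell$ not exceeding $(d/\ell^8)^{5/13}$, and set

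$$h=K^{3/10},\quad \Lambda=h\sqrt K=K^{4/5},\quad \delta=\frac1{100Kh},\quad \kappa=\frac\delta{\ell^3},\quad \gamma=\frac1{10K},\quad \mu=\frac1{50\Lambda^2}.$$

Then $K\ge\ell^{30}$ and $\kappa\ge\ell/(100\sqrt d)\ge2^{-\ell/2}$.

### C.1 The function

Let $U=(u_1,\dots,u_K)$ be a uniformly random orthonormal family, and let $P=I-UU^\top$. Write $x_l=\langle u_l,x\rangle$ and $\bar x=(x_1,\dots,x_K)$. For $z\in\mathbb R^K$, let $(Dz)_l=z_l-z_{l+1}$ for $l<K$.

**The wall.** With $r(x,z)=(x-Uz,Dz)$, define

$$W(x)=\min_{z\in\mathbb R^K}\ \Psi(r(x,z))+\Phi(z),$$

$$\Psi(r)=\sum_{k=0}^\ell\Big(\sqrt{4^k+\|r\|^2}-2^k\Big),\qquad \Phi(z)=\sum_l\Big(\delta\,(z_l)_++\frac{1000}{h^3}(-z_l)_+\Big).$$

The function $\Phi$ is $\lambda$-Lipschitz with $\lambda=1000K^{-2/5}\le1/2$, and $\lambda^2/\mu\le C\Lambda$. The function $W$ is convex, nonnegative and $(\ell+1)$-Lipschitz, and its gradient is $2$-Lipschitz.

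With $\rho=\|r\|$, we have $\Psi'(r)=r/t$, where $1/t=\sum_k(4^k+\rho^2)^{-1/2}$. Differentiating shows that $t$ is a $1$-Lipschitz function of $\rho$. Moreover,

$$\max\Big\{\frac12,\frac{1+\rho}{2\ell}\Big\}\le t\le1+\rho,\qquad \Psi\ge\rho-1,\qquad \Psi''\succcurlyeq\frac{I}{12(1+\rho)}\ \ \text{if }\rho<2^\ell.\tag{12}$$

The last bound comes from the term with $2^k\le1+\rho<2^{k+1}$.

From now on, $z$, $\rho$ and $t$ denote the values at the unique minimizer defining $W(x)$. They satisfy $\|Px\|\le\rho\le\|x\|$ and $\|D\bar x\|\le3\rho$. The optimality condition is

$$(I+D^\top D)z+t\xi=\bar x,\qquad \xi\in\partial\Phi(z),\tag{13}$$

and consequently

$$W'(x)=\frac{x-Uz}t=\frac{Px+UD^\top Dz}t+U\xi.\tag{14}$$

For an arbitrary $t\ge0$, let $z(x,t)$ be the solution of (13), and let $r[x,t]=r(x,z(x,t))$.

**Lemma 3.** *The following hold, with $z_0=z_{K+1}=0$.*

*(a) If $\|\bar x\|_\infty\le\delta t$, then $z(x,t)=0$. If $|x_l|+|z_{l-1}|+|z_{l+1}|<\delta t$, then $z_l=0$.*

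*(b) $|z_l(x,t)-z_l(\tilde x,t)|\le\sum_k2^{-|l-k|}|x_k-\tilde x_k|$.*

*(c) $\|z(x,t)-z(x,\tilde t)\|\le\lambda|t-\tilde t|$ and $\|r[x,t]-r[\tilde x,\tilde t]\|\le\|x-\tilde x\|+\lambda|t-\tilde t|$.*

*(d) At the minimizers defining $W(x)$ and $W(\tilde x)$, $|t-\tilde t|\le|\rho-\tilde\rho|\le2\|x-\tilde x\|$.*

*Proof.* Part (a) is read from (13).

For (b), subtract two instances of (13) and multiply row $l$ by the sign of $z_l-\tilde z_l$. Since $\Phi$ is separable and convex, row $l$ of $(I+D^\top D)|z-\tilde z|$ is at most $|x_l-\tilde x_l|$. The inverse of $I+D^\top D$ has nonnegative entries. They are at most $2^{-|l-k|}$, because $I+D^\top D$ maps the vector $(2^{-|l-k|})_l$ to a vector that dominates the $k$-th basis vector.

For (c), let $Y=(-U(z-\tilde z),D(z-\tilde z))$. Equation (13) and monotonicity of $\partial\Phi$ give $\langle r-\tilde r,Y\rangle\le\lambda|t-\tilde t|\,\|z-\tilde z\|$. Apply this with $t=\tilde t$ and then with $x=\tilde x$, using $r-\tilde r=(x-\tilde x,0)+Y$ and $\|Y\|\ge\|z-\tilde z\|$.

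Part (d) follows from (c) and $\lambda\le1/2$. ∎

**The slope.** Let $\mathcal T=\{1\ge T_1\ge\dots\ge T_{K-1}\ge0\}$, with the conventions $T_0=1$ and $T_K=0$. Define

$$F(x)=\max_{T\in\mathcal T}\ \frac{\langle T,D\bar x\rangle-x_1}h-\gamma\sum_{l=1}^{K-1}\Big(T_l+\frac{T_l^2}2\Big).$$

The maximizer $T$ is the projection of $D\bar x/(h\gamma)-\mathbf 1$ onto $\mathcal T$. We have

$$F'(x)=\frac{UD^\top T-u_1}h=-\frac1h\sum_{l=1}^K(T_{l-1}-T_l)u_l,\qquad T_k\le\max_{l\ge k}\Big(\frac{(D\bar x)_l}{h\gamma}-1\Big)_+\ \ (1\le k<K).\tag{15}$$

The inequality holds because truncating $T_k,T_{k+1},\dots$ at this maximum stays in $\mathcal T$ and does not increase the distance being minimized.

Clearly $F\le\max_l(-x_l)/h$. Averaging over $n=\lfloor h^2/25\rfloor$ consecutive indices that include $l$ gives

$$-x_l\le\rho-z_l\le\rho+\sqrt n\,\rho+\frac{h^3\Phi(z)}{1000\,n}.$$

Hence

$$F\le(\rho+\Phi(z))/2\le(W+1)/2.\tag{16}$$

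**The objective.** Define $\chi$ by $\chi(-2)=0$ and $\chi'(y)=\min\{1,(y+2)_+/4\}$, and let

$$f=2W+\chi(F-W)+\frac\mu2\|x\|^2+\frac12(\|x\|-\Lambda)_+^2 .$$

The function $W+\chi(F-W)$ is convex, being convex and nondecreasing in $(W,F)$. Thus $f$ is convex, and its gradient is $CK^{2/5}$-Lipschitz. By (12) and (16), the weight $q=\chi'(F-W)$ vanishes when $\rho\ge6$.

At $x=h\sum_lu_l$ we have $W\le0.01$ and $F=-1$, so $\min f\le0.155$. The minimizer therefore has norm at most $4\Lambda$. We claim that

$$|x_K|\le\kappa\|Px\|\quad\Longrightarrow\quad f(x)-\min f\ge1/4.\tag{17}$$

If $\rho\ge2$, then $f\ge W\ge1$. Otherwise, choosing $T=\mathbf 1$ gives $F\ge-0.2$, so $f\ge\chi(-0.2)=0.405$.

### C.2 The noise

Divide $\{1,\dots,K\}$ into consecutive blocks of length $2\ell$. The second half of a block is its *gate*. Let $\Pi_i=I-\sum_{l\le i}u_l\otimes u_l$, and call the index $i$ *visible* at $x$ if $|x_i|>\kappa\|\Pi_ix\|$. This depends only on $x$ and $u_1,\dots,u_i$.

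Let $j=j(x)$ be the right end of the last gate that contains a visible index, with $j=0$ if there is none. Define $S_0=I$,

$$S_j=\Pi_{j-1}+\sum_{l<j}(u_l-u_{l+1})^{\otimes2},\qquad \varrho=1+\langle x,S_jx\rangle^{1/2},$$

and

$$M(x)=\begin{cases}I&\text{if }\|x\|\ge2\Lambda,\\ \mu I+S_j/\varrho&\text{if }\|x\|<2\Lambda\text{ and }j<K,\\ \mu I&\text{otherwise.}\end{cases}$$

The noise will be Gaussian with covariance proportional to $M(x)$.

**Lemma 4.** *We have $M(x)\preccurlyeq C\ell^2f''(x)$ wherever $f''(x)$ exists. In the second case of the definition of $M$, $\varrho\le C\min\{\Lambda,\ell(1+\rho)\}$.*

*Proof.* The two radial terms of $f$ settle the first and third cases. Consider the second, and let $\mathcal G$ contain the middle index of each gate after $j$. Summing increments within each block gives, for every $e\in\mathbb R^d$,

$$\langle e,S_je\rangle\le C\ell^2\Big(\|Pe\|^2+\|D\bar e\|^2+\sum_{g\in\mathcal G}e_g^2\Big).\tag{18}$$

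Take $e=x$. Since the indices in $\mathcal G$ are not visible, the last sum is at most $K\kappa^2\langle x,S_jx\rangle$ and can be absorbed on the left. Thus $\langle x,S_jx\rangle^{1/2}\le C\ell\rho$. Together with $S_j\preccurlyeq5I$, this proves the bounds on $\varrho$.

Conversely, $\|r[x,0]\|^2\le\|Px\|^2+\|D\bar x\|^2\le5\varrho^2$. Lemma 3(c) and $\lambda t\le(1+\rho)/2$ then give $1+\rho\le C\varrho$.

Every gate index $i>j$ satisfies $|x_i|\le C\ell\kappa\rho\le\delta t/4$. Fix $g\in\mathcal G$, and compare $x$ with the vector that keeps only the coordinates in the gate of $g$. Lemma 3(a) and (b) give $|z_{g\pm1}|\le C2^{-\ell/2}\Lambda\le\delta t/4$. By Lemma 3(a) and continuity, $z_g=0$ throughout a neighborhood of $x$.

For small $e$, let $\zeta$ be half the difference between the minimizers at $x+e$ and $x-e$. Using their midpoint as a candidate at $x$, (12) gives

$$W(x+e)+W(x-e)-2W(x)\ge\frac c{1+\rho}\big(\|e-U\zeta\|^2+\|D\zeta\|^2\big).$$

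Since $\zeta$ vanishes on $\mathcal G$, (18) bounds the right side from below by $c\langle e,S_je\rangle/(\ell^2\varrho)$. As $f-W-\frac\mu2\|\cdot\|^2$ is convex, the lemma follows. ∎

### C.3 The information in one query

Let $J<K$ be a multiple of $2\ell$. For $i>J$, set

$$b_i=2^{-(i-J)/2},\qquad c_i=\max\{b_i,\kappa\}.$$

Call $x$ *$J$-safe* if $|x_i|\le c_i\|Px\|$ for every $i>J$. At such a point no gate index after $J$ is visible. Hence $M(x)=M_J(x)$, where $M_J$ is defined like $M$ but ignores the gates after $J$. The matrix $M_J(x)$ depends only on $x$ and $u_1,\dots,u_J$.

**Lemma 5.** *For every $i$ there is a vector field $g_i$, depending on $U$ only through $(u_l)_{l\ne i}$, such that for all $J<i$ and all $J$-safe $x$,*

$$\big\|M(x)^{-1/2}\big(f'(x)-g_i(x)\big)\big\|^2\le C_2\,\ell^4\Lambda\,b_i^2 ,$$

*where $C_2$ is an absolute constant.*

*Proof.* The radial terms of $f$ do not depend on $U$. We include their gradient in $g_i$ and omit it below.

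Let $y=Px+x_iu_i$, which is determined by $x$ and $(u_l)_{l\ne i}$. Obtain $\tilde x$ from $x$ by replacing $y$ with a vector of the same norm in the direction of $Px$. If $Px=0$, any direction in the range of $P$ will do. The quantities $\tilde z,\tilde\rho,\tilde t,\tilde T,\tilde q$ at $\tilde x$ depend only on $(x_l)_{l\ne i}$ and $\|y\|$. We may therefore define

$$g_i(x)=\frac{2-\tilde q}{\tilde t}\Big(x-\sum_{l\ne i}\tilde z_lu_l\Big)-\frac{\tilde q}h\sum_{l\ne i}(\tilde T_{l-1}-\tilde T_l)u_l,$$

to be compared with $(2-q)W'(x)+qF'(x)$.

Let $x$ be $J$-safe. Then so is $\tilde x$. For $k\le J$ we have $|x_k|\le\rho+3(J+1-k)\rho$. Compare $x$ with the vector that keeps only the coordinates $k>J$ with $b_k<\kappa$. Lemma 3(a) and (b) give

$$|z_l|\le Cb_l\rho\qquad(l>J),\tag{19}$$

and the same holds at $\tilde x$.

*Case $b_i<\kappa$.* By (19), $|x_i|+|z_{i-1}|+|z_{i+1}|\le C\kappa\rho<\delta t$, so $z_i=0$. The same $z$ then has the same residual norm at $\tilde x$ and satisfies (13) there. Hence $z$, $\rho$, $t$ and $W$ agree at the two points.

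If $\rho\ge6$, then $q=\tilde q=0$. Otherwise, (15) gives $T_l=\tilde T_l=0$ for $l\ge i-1$, so $T$, $F$ and $q$ agree as well. In both situations $f'(x)=g_i(x)$.

*Case $b_i\ge\kappa$.* Here $|x_i|\le b_i\min\{\rho,\tilde\rho\}$ and $\|x-\tilde x\|\le\sqrt2|x_i|$. By Lemma 3(d),

$$|t-\tilde t|\le3|x_i|,\qquad \rho/4\le\tilde\rho\le4\rho,\qquad |x_i|/\tilde t\le2\ell b_i .$$

Write $\|w\|_*=\|M(x)^{-1/2}w\|$, and put $\varrho=1$ if $\|x\|\ge2\Lambda$. Since $j(x)<i$, the definition of $S_j$ gives, by duality,

$$\|Pw\|_*\le\sqrt\varrho\,\|w\|,\quad \|UD^\top w\|_*\le2\sqrt\varrho\,\|w\|,\quad \|u_l\|_*^2\le\varrho\,(1+|i-l|),\quad \|w\|_*\le\frac{\|w\|}{\sqrt\mu}.$$

We always have $\varrho\le C\Lambda$. If $q$ or $\tilde q$ is nonzero, then $\rho,\tilde\rho\le24$ and $\varrho\le C\ell$. Note also that $1/(h^2\gamma)=10\sqrt\Lambda$.

The difference $f'(x)-g_i(x)$ is the sum of the following five terms.

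1. $\big[(2-q)-(2-\tilde q)t/\tilde t\big]W'(x)$. Since $W$ and $F$ are $(\ell+1)$-Lipschitz, $|q-\tilde q|\le C\ell b_i$, and the bracket is at most $C\ell b_i$ in absolute value. By (14), $\|W'\|_*\le C\ell\sqrt\varrho+\lambda/\sqrt\mu\le C\ell\sqrt\Lambda$.

2. $(2-\tilde q)\,U(\tilde z-z)/\tilde t$. By Lemma 3(b) and (c), $\tilde z-z$ is the sum of a vector with entries bounded by $2^{-|l-i|}|x_i|$ and a vector of norm at most $3\lambda|x_i|$. Thus $\|U(\tilde z-z)\|_*\le C\sqrt\Lambda\,|x_i|$.

3. $(q-\tilde q)F'(x)$. When this is nonzero, (15) gives $\|F'\|_*\le\sqrt{\varrho K}/h\le C\sqrt{\ell\Lambda}$.

4. $\tilde q\,UD^\top(T-\tilde T)/h$. Projections are nonexpansive, so $\|T-\tilde T\|\le2|x_i|/(h\gamma)$. The norm of this term is at most $C\sqrt{\ell\Lambda}\,b_i$.

5. $-\big[(2-\tilde q)\tilde z_i/\tilde t+\tilde q(\tilde T_{i-1}-\tilde T_i)/h\big]u_i$. By (19), the first part has norm at most $C\ell\sqrt\Lambda\,b_i$. If $\tilde q\ne0$, then $\tilde T_{i-1}\le Cb_i/(h\gamma)$, by (15) for $i\ge2$ and trivially for $i=1$. The second part thus has norm at most $C\sqrt{\ell\Lambda}\,b_i$.

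Each term has $\|\cdot\|_*$ norm at most $C\ell^2\sqrt\Lambda\,b_i$. ∎

### C.4 Change of measure

Treat the output as query number $N+1$. Divide the queries into consecutive periods of length $n_0=\lceil2\ell(N+1)/K\rceil$, labeled $J=0,2\ell,4\ell,\dots$. All labels are at most $K-2\ell$. A query is *safe* if it is $J$-safe for the label of its period. The noise at $x$ is

$$\mathcal N\big(0,\omega M(x)\big),\qquad \omega=32\,C_2\,\ell^4\Lambda n_0/d .$$

This oracle depends only on $x$ and $U$. The periods serve only the analysis.

Fix a time $n$ with label $J$, and an index $i>J$. Let $\mathcal E$ be the event that all earlier queries are safe and that query $n$ violates the constraint on $x_i$.

Consider a reference experiment $\mathbb Q$ in which each earlier query, with label $J'\le J$, is answered by a draw from $\mathcal N(g_i(x),\omega M_{J'}(x))$. Under $\mathbb Q$, given the other columns of $U$, the vector $u_i$ is independent of query $n$. It is uniform on the unit sphere of a subspace of dimension at least $d/2$. Concentration on the sphere gives

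$$\mathbb Q(\mathcal E)\le2e^{-dc_i^2/8}.$$

On safe queries the two experiments have the same covariance. For Gaussian laws with common covariance $\Sigma$ and means differing by $\Delta$, the likelihood ratio has second moment $\exp\langle\Delta,\Sigma^{-1}\Delta\rangle$. By Lemma 5 and successive conditioning, the likelihood ratio of the transcript, restricted to safe earlier queries, has second moment under $\mathbb Q$ at most

$$\exp\Big(\frac{n_0C_2\ell^4\Lambda}\omega\sum_{J'\le J}2^{-(i-J')}\Big)\le e^{dc_i^2/16}.$$

The Cauchy–Schwarz inequality now yields

$$\mathbb P(\mathcal E)\le2e^{-d\kappa^2/32}\le2e^{-c\ell^2}.$$

A union bound over $n$ and $i$ shows that all queries, including the output, are safe with probability at least $1/2$. By (17), the expected excess cost is at least $1/8$ on average over $U$, and hence for some $U$.

### C.5 Rescaling

By Lemma 4, the oracle satisfies (A2) with parameter $\sigma_0^2=C\ell^2\omega$. Since $N\ge K$, this is of order $\ell^7N/(dK^{1/5})$.

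Let $\varepsilon=\sigma^2/\sigma_0^2$, and consider $\theta\mapsto\varepsilon f(4\Lambda(\theta-\theta_0)/R)$ with the oracle rescaled in the same way. It satisfies (A2) with parameter $\sigma^2$, and its minimizer is within $R$ of $\theta_0$. Its gradient has Lipschitz constant at most

$$\frac{C\varepsilon K^2}{R^2}\le\frac{\sigma^2d^{24/13}}{NR^2}\le L .$$

The expected excess cost is at least

$$\frac\varepsilon8\ge c\,\frac{\sigma^2d^{14/13}}{\ell^8N}.\qquad∎$$
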